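# Worst-Case Error of Model-Lean Borrowing: A Polynomial Gap Between the NP-LEAP and All-or-Nothing Priors at Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic borrowing is safe only if historical data that conflict with a trial cannot move its estimand far. We bound this movement for the nonparametric latent exchangeability prior (NP-LEAP). Consider its Gaussian time-to-event model with fixed concentration parameters, smooth independent censoring and comparable sample sizes. We prove that the posterior of the restricted mean survival time contracts at the rate $\sqrt{\log n/n}$. The rate is uniform over current and historical log-time densities that have Hölder smoothness $\beta>3/2$ and are comparable to a fixed density with exponential tails. It gives uniform type I error control for posterior tests with a vanishing margin. We then consider priors that pool or discard the historical study as a whole, using the same density prior in both cases. For every $\beta>0$ and every density prior with a polynomial concentration rate, their worst-case error is at least of order $n^{-\beta/(2\beta+1)}$ along a subsequence. The upper bound comes from a finite-sample inequality for arbitrary kernels, in which the error of density estimation enters only at second order.

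*Keywords:* Bayesian nonparametrics; Dirichlet process mixture; Historical controls; Prior-data conflict; Restricted mean survival time

## 1 Introduction

Bayesian dynamic borrowing lets the data decide how much weight a historical study receives. The hard case is a conflict large enough to bias the trial and too small to be detected. In parametric models such conflicts are small. For a normal mean with two samples of size $n$, the Bayes factor for pooling is of order $\sqrt n\exp\{-n(\bar y-\bar y_0)^2/4\}$. A robust mixture prior therefore pools up to a drift of order $\sqrt{\log n/n}$, and this is the order of its worst-case error.

A nonparametric prior has a much stronger reason to pool. Fitting a density is expensive in marginal likelihood, and pooling pays that expense only once. The saving grows like a power of $n$. It can outweigh a difference in mean survival that an ordinary two-sample test would detect almost with certainty.

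The NP-LEAP of Alt et al. (2026) draws current outcomes from a density $f$ and historical outcomes from $\gamma f+(1-\gamma)g$, with Dirichlet process mixture priors on $f$ and $g$. Each historical individual is thus exchangeable with probability $\gamma$. Its authors prove consistency for $f$, and they leave contraction rates and type I error as open problems. Their case for the method rests on the view that discounting individuals is better than discounting whole studies.

We prove a version of this view. Over a class of sufficiently smooth densities, and with comparable sample sizes, the NP-LEAP's worst-case error for the restricted mean survival time (RMST) is at most of the parametric order $\sqrt{\log n/n}$. Suppose instead that $\gamma$ is restricted to $\{0,1\}$ and that $f$ and $g$ have a common prior. Then the worst-case error is polynomially larger along a subsequence, for any such prior with a polynomial concentration rate.

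### 1.1 Related Work

Alt et al. (2024) introduced latent exchangeability for parametric models. Mixtures of a shared and a study-specific Dirichlet process go back to Müller, Quintana and Rosner (2004). Study-level mixtures of pooling and independence underlie the robust mixture prior (Schmidli et al., 2014) and the nested Dirichlet process (Rodríguez, Dunson and Gelfand, 2008). Chen et al. (2026) review the area and note how little is known about nonparametric borrowing. Existing theory, such as Nguyen (2016), concerns densities and mixing measures.

Borrowing cannot increase power under strict type I error control when a uniformly most powerful test exists (Kopp-Schneider, Calderazzo and Wiesenfarth, 2020). Consistent model selection is also known to inflate worst-case risk (Leeb and Pötscher, 2005). Our question is how large the inflation becomes in infinite dimensions.

Density rates do not answer it. The rate of Canale and De Blasi (2017) for univariate location-scale mixtures with gamma precisions is $n^{-\beta/(2\beta+3)}$, up to logarithms. Even a posterior with an optimal density rate can estimate a linear functional poorly (Ritov et al., 2014). Semiparametric Bernstein–von Mises theorems (Castillo and Rousseau, 2015; Franssen, Nguyen and van der Vaart, 2024; Rosa, 2026) give sharper conclusions for other priors or other estimands. To our knowledge none covers the NP-LEAP.

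Our upper bound is a posterior analogue of the gradient inequality for the nonparametric maximum likelihood estimator of a mixture (Lindsay, 1983), and of the use of score equations for its linear functionals (van de Geer, 2000). It also uses the change of measure of Barron, Schervish and Wasserman (1999). The lower bound starts from an affinity inequality of the kind used by Haussler and Opper (1997).

### 1.2 Contributions

We make three contributions. First, we bound the NP-LEAP's posterior error for any kernel, given a density contraction rate and a mixture representation of the estimand's score (Theorem 1). Second, we verify these conditions for the censored two-arm Gaussian model under Assumptions 1–3, uniformly over the conflict between the studies (Theorem 2). Third, we prove the lower bound for all-or-nothing priors described above (Theorem 3).

Section 2 gives the setting. Section 3 states the results with proof sketches, and Section 4 discusses their limits. Complete proofs are in the Supplementary Material.

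## 2 Setting and Scientific Questions

A trial has $n$ patients, of whom $n^{(0)}$ are controls and $n^{(1)}$ are treated. There are $n_0\ge0$ historical controls, and $N=n+n_0$. Log event times $Y$ are independent, with densities $f_0^*$, $f_1^*$ and $h^*$ in the three groups. Each is right censored by an independent $Y^c\in(-\infty,\infty]$, whose law may depend on the group. We observe $O=(Y\wedge Y^c,\,1\{Y\le Y^c\})$.

Fix a log horizon $\bar y$. The estimands are $\psi(f)=\int wf$, where $w(y)=\min(e^y,e^{\bar y})$ gives the RMST and $w(y)=1\{y>\bar y\}$ gives milestone survival.

Fix a positive, infinitely differentiable density $\omega$ with
$$|\omega'|+|\omega''|\le C\omega,\qquad \omega(y)\le Ce^{-c|y|}.$$
The logistic density is an example. Let $\|\cdot\|_\beta$ be the $\beta$-Hölder norm, including the supremum norm. For a fixed $B\ge2$ define
$$\mathcal F_\beta=\{\text{densities } f:\ f/\omega\ge1/B,\ \|f/\omega\|_\beta\le B\}.$$

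**Assumption 1.** The densities $f_0^*,f_1^*,h^*$ belong to $\mathcal F_\beta$. In each current arm, with $G(y)=P(Y^c\ge y)$, the function $1/G$ has $\beta$-Hölder norm at most $B$ on $(-\infty,\bar y]$.

No other relation between $h^*$ and $f_0^*$ is assumed, and their difference may vary with $N$. The historical censoring law is unrestricted. We ask three questions.

1. How far can the historical data move the NP-LEAP posterior of $\psi$?
2. Can a posterior decision rule control type I error over all such conflicts?
3. Would one exchangeability indicator for the whole study do as well?

## 3 Methodology

### 3.1 Nonparametric latent exchangeability prior

Let $\mathcal C$ and $\mathcal H$ index the current and historical individuals. To accommodate arms and censoring, we let the kernels $f_i(\cdot\mid\theta)$ and $g_i(\cdot\mid\lambda)$ depend on $i$. For finite measures $\xi$ and $\zeta$, write $f_{i,\xi}=\int f_i(\cdot\mid\theta)\,\xi(d\theta)$ and $g_{i,\zeta}=\int g_i(\cdot\mid\lambda)\,\zeta(d\lambda)$. Given $\Omega=(\mu,\nu,\gamma)$, the observations $O_i$ are independent with densities
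$$p_i=f_{i,\mu}\quad(i\in\mathcal C),\qquad p_i=\gamma f_{i,\mu}+(1-\gamma)g_{i,\nu}\quad(i\in\mathcal H).$$
The likelihood is $L(\Omega)=\prod_ip_i(O_i)$.

**Assumption 2.** Under the prior $\Pi$, the variables $\mu\sim\mathrm{DP}(\alpha,P_0)$, $\nu\sim\mathrm{DP}(\eta,Q_0)$ and $\gamma\sim\pi$ are independent, with $\alpha,\eta$ fixed. There are $c,C>0$ such that $\pi(I)\ge c|I|^C$ for every interval $I\subset[0,1]$.

Any beta law qualifies, with or without added point masses. This includes the choice $0.9\,\mathrm{Beta}(1,1)+0.1\,\delta_1$ of Alt et al. (2026).

### 3.2 Adding one cluster

For $t>0$, we can add an exchangeable cluster at $\theta$ or a nonexchangeable cluster at $\lambda$:
$$\Omega^{\theta,t}=\Big(\frac{\mu+t\delta_\theta}{1+t},\ \nu,\ \frac{\gamma(1+t)}{1+\gamma t}\Big),\qquad
\Omega_{\lambda,t}=\Big(\mu,\ \frac{(1-\gamma)\nu+t\delta_\lambda}{1-\gamma+t},\ \frac{\gamma}{1+t}\Big).$$
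Put $c_i=1$ for $i\in\mathcal C$ and $c_i=\gamma$ for $i\in\mathcal H$. The two moves replace $p_i$ by, respectively,
$$\frac{p_i+c_itf_i(\cdot\mid\theta)}{1+c_it}\quad(\text{all } i),\qquad \frac{p_i+tg_i(\cdot\mid\lambda)}{1+t}\quad(i\in\mathcal H\text{ only}).\tag{1}$$
Neither move can greatly improve a posterior draw.

**Proposition 1.** *Under Assumption 2 there is $C_1=C_1(\alpha,\eta,\pi)$ with the following property. For any data with $N\ge3$ and $0<\int L\,d\Pi<\infty$, and any measurable $t(\cdot)>0$,*
$$\Pi\Big(\int\frac{L(\Omega^{\theta,t(\theta)})}{L(\Omega)}\,P_0(d\theta)>N^{C_1}\ \Big|\ O\Big)\le\frac1N.$$
*The same bound holds for $\Omega_{\lambda,t(\lambda)}$ and $Q_0$.*

The proof is in Section A of the Supplement. Starting from $\gamma=1$, the second move makes a small fraction of the historical individuals nonexchangeable. This move is unavailable when $\gamma\in\{0,1\}$.

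### 3.3 Posterior error for general kernels

Let the true densities of the $O_i$ be $p_i^*>0$, with joint law $\mathbb P^*$ and likelihood $L^*$. Define
$$d^2(\Omega)=\sum_i\int\big(\sqrt{p_i}-\sqrt{p_i^*}\big)^2,\qquad
\epsilon(K)=\mathbb P^*\Big(\int\frac L{L^*}\,d\Pi<e^{-K}\Big)+\mathbb E^*\Pi(d^2>K\mid O).$$
The usual proof of a density contraction rate $\sqrt{K/N}$ shows that $\epsilon(K)\to0$.

Given functions $\varphi_i$ for $i\in\mathcal C$, we want to bound
$$T(\Omega)=\sum_{i\in\mathcal C}\Big\{\varphi_i(O_i)-\int\varphi_ip_i\Big\},$$
which compares a posterior draw with the current data alone. Set $\varphi_i=0$ for $i\in\mathcal H$. Take finite measures $\xi\ll P_0$ and $\zeta\ll Q_0$, and put $q_i=f_{i,\xi}$ for $i\in\mathcal C$ and $q_i=f_{i,\xi}+g_{i,\zeta}$ for $i\in\mathcal H$. We say that $(\xi,\zeta)$ *represents* $\varphi$ if there are constants $k_i$ and functions $r_i$ with
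$$q_i/p_i^*=k_i+\varphi_i+r_i,\qquad q_i/p_i^*\le M,\qquad |r_i|\le M.\tag{2}$$
The representation has error $R$, where $R^2=\sum_i\int r_i^2p_i^*$, and size
$$S=\int\sqrt{V\log\Big(N+V\frac{d\xi}{dP_0}\Big)}\,d\xi+\int\sqrt{W\log\Big(N+W\frac{d\zeta}{dQ_0}\Big)}\,d\zeta.$$
Here $V(\theta)=\sum_i\int f_i(\cdot\mid\theta)^2/p_i^*$ and $W(\lambda)=\sum_{i\in\mathcal H}\int g_i(\cdot\mid\lambda)^2/p_i^*$.

**Theorem 1.** *Suppose that Assumption 2 and (2) hold and that $N\ge3$. There is $C=C(M,\alpha,\eta,\pi)$ such that, for all $K,x\ge1$,*
$$\mathbb E^*\Pi\big(T>C\{xS+R\sqrt K+K\}\mid O\big)\le\epsilon(K)+\frac1x+\frac2N+2e^{-K}.$$

*Proof sketch.* Proposition 1 bounds from above the derivative of the log-likelihood towards each new cluster. We integrate these bounds against $\xi$ and $\gamma\zeta$. By (2), the historical terms cancel to first order, whatever the value of $\gamma$, and the current terms add up to $T$. Section B bounds the second-order terms. ∎

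After division by $N$, the density rate appears only squared or multiplied by the approximation error. With $\mathcal H$ empty, the theorem applies to an ordinary Dirichlet process mixture.

### 3.4 ANOVA DDP model for time-to-event data

Alt et al. (2026) use the ANOVA dependent Dirichlet process (DDP) of De Iorio et al. (2004). Let $\phi_s$ be the $N(0,s)$ density. An exchangeable cluster $\theta=(u_0,u_1,s)$ gives $Y$ the density $\phi_s(\cdot-u_a)$ in arm $a$, with $a=0$ for historical controls. A nonexchangeable cluster $\lambda=(u,s)$ gives $\phi_s(\cdot-u)$. The kernels of Section 3.1 are the censored versions of these. Write $f_a=\int\phi_s(\cdot-u_a)\,d\mu$.

**Assumption 3.** Under each of $P_0$ and $Q_0$, the means have a nondegenerate normal law independent of $s$, and $s^{-\kappa/2}$ has a gamma law. The hyperparameters are fixed, and $\kappa\in(0,2]$ is common to both measures.

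The usual semi-conjugate specification is $\kappa=2$. The other hyperparameters may differ between $P_0$ and $Q_0$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and define $\varrho_N$ as follows.*

1. *For the RMST and any $\beta>0$, let $\varrho_N=\sqrt{N\log N}+N^{(1+\kappa)/(2\beta+1+\kappa)}(\log N)^5$.*
2. *For milestone survival, assume also that $\kappa\le1$ and $\beta>(1+\kappa)/2$, and let $\varrho_N=\sqrt N(\log N)^3$.*

*Then for $a\in\{0,1\}$ and every $M_N\to\infty$,*
$$\sup\ \mathbb E^*\Pi\big(n^{(a)}|\psi(f_a)-\psi(f_a^*)|>M_N\varrho_N\mid O\big)\to0\qquad(N\to\infty).$$
*The supremum is over all group sizes with total $N$, and all densities and censoring laws allowed by Assumption 1.*

*Proof sketch.* Let $b$ be the complete-data score that corresponds to $\psi$. Using the heat equation, we approximate $f_a^*(1\pm\varepsilon b)$ by positive mixtures of normal densities over a range of variances. We do the same for the function that completes the perturbed control density to a multiple of $h^*$. For the RMST, components with standard deviation near $\sigma$ have mass of order $\sigma^\beta$ and contribute at most a multiple of $\sqrt{N\log N}\,\sigma^{\beta-(1+\kappa)/2}$ to $S$. Section C gives the details. ∎

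Suppose that $N=O(n^{(a)})$ and $\kappa=2$. The RMST rate is then $\sqrt{\log n/n}$ when $\beta>3/2$. For smaller $\beta$ it is the square of the density rate $n^{-\beta/(2\beta+3)}$, up to logarithms. Applying the theorem to both arms gives the following.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $\beta>(1+\kappa)/2$ and $N=O(\min_an^{(a)})$. Let $\Delta=\psi(f_1)-\psi(f_0)$ be the RMST difference, with true value $\Delta^*$, and let $t_n/\sqrt{\log n/n}\to\infty$. Declare efficacy when $\Pi(\Delta>t_n\mid O)\ge0.975$. Uniformly under Assumption 1, the probability of declaring efficacy tends to $0$ over $\Delta^*\le0$ and to $1$ over $\Delta^*\ge2t_n$.*

### 3.5 All-or-nothing borrowing

Now take a single current arm and no censoring, which is a special case of Theorem 2. The data are $n$ draws from $f^*$ and $n_0$ draws from $h^*$. Let $\Pi_1$ be any fixed prior on densities. The *all-or-nothing prior* sets $f=h\sim\Pi_1$ with probability $\pi_1\in(0,1)$, and otherwise draws $f$ and $h$ independently from $\Pi_1$.

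Given the historical data, this is a robust mixture of the historical posterior and $\Pi_1$. The nested Dirichlet process mixture for two groups, with fixed hyperparameters, is an example.

**Assumption 4.** There is $A<\infty$ such that, for each $f^*\in\mathcal F_\beta$ and all sufficiently small $\varepsilon>0$,
$$\Pi_1\{f:\mathrm{KL}(f^*\mid f)\le\varepsilon^2\}\ge\exp(-\varepsilon^{-A}).$$

This is the standard prior mass condition for some polynomial rate, however slow.

**Theorem 3.** *Let $\beta>0$, and let $\psi(f)=\int wf$ with $w$ bounded, nondecreasing and nonconstant. There is $c>0$, depending only on $\mathcal F_\beta$ and $w$, such that every all-or-nothing prior satisfying Assumption 4 has*
$$\limsup_{n\to\infty}\ \sup_{n/2\le n_0\le2n}\ \sup_{f^*,h^*\in\mathcal F_\beta}\mathbb E^*\Pi\big(|\psi(f)-\psi(f^*)|\ge cn^{-\beta/(2\beta+1)}\mid O\big)>0.$$

*Proof sketch.* Split one sample in two with a slightly biased coin that depends on the outcome. An accurate posterior must decline to pool the two parts. The cost in log marginal likelihood of fitting the whole is then at least the sum of the costs of the parts. Repeated splitting forces the cost to grow almost linearly in the sample size, which contradicts Assumption 4. The full proof is in Section D. ∎

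**Remark.** Take the one-arm Gaussian NP-LEAP with $\kappa=2$, the same prior for $f$ and $g$, and $\beta>3/2$. If $\pi$ has support $\{0,1\}$, Theorem 3 applies, because (7) below verifies Assumption 4. If any fixed positive weight is moved to the uniform law, Theorem 2 applies. That one change reduces the worst-case RMST error from at least $n^{-\beta/(2\beta+1)}$, along a subsequence, to at most $\sqrt{\log n/n}$.

## 4 Discussion

An all-or-nothing prior can separate the means of two studies only by fitting their common fine structure twice. The NP-LEAP can keep that structure shared and assign a small conflict to a few new clusters. Theorems 2 and 3 show that, for smooth densities, this makes a polynomial difference to the worst-case error.

The protection is compatible with a point mass at $\gamma=1$, and such a prior does pool. Without censoring, the event $\gamma=1$ coincides almost surely with equality of the two control densities. By Doob's theorem, its posterior probability tends to one for exchangeable data from prior-almost every $\mu$, as both control samples grow. These densities need not belong to $\mathcal F_\beta$, and we do not quantify the gain from pooling.

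Several questions remain. Corollary 1 uses a margin, so it does not show that unadjusted credible intervals have nominal coverage. We have not shown that the logarithm or the second term of the RMST rate is necessary. Theorem 2 does not cover Gaussian-tailed truths, hyperpriors on the concentration parameters, or milestone survival with $\kappa=2$. Theorem 3 does not cover power priors or commensurate priors.

## SUPPLEMENTARY MATERIAL

Constants $c,C>0$ may change from line to line. In Section C they depend only on the prior, $\omega$, $\beta$, $B$ and $\bar y$.

### A Proof of Proposition 1

Draw $\Omega\sim\Pi$, $\theta\sim P_0$, $U\sim\mathrm{Beta}(1,\alpha)$ and $\Gamma\sim\pi$ independently. By the stick-breaking construction (Sethuraman, 1994),
$$\Omega'=(U\delta_\theta+(1-U)\mu,\ \nu,\ \Gamma)\sim\Pi.$$
For $z\in[0,1]$, let $I(z)=(1-1/N)z+[0,1/N]$. Every $z'\in I(z)$ satisfies $z'\ge(1-1/N)z$ and $1-z'\ge(1-1/N)(1-z)$.

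Write $t=t(\theta)$, and consider the event
$$U\in I\Big(\frac t{1+t}\Big),\qquad \Gamma\in I\Big(\frac{\gamma(1+t)}{1+\gamma t}\Big).$$
By Assumption 2, its probability given $(\Omega,\theta)$ is at least $cN^{-C}$. On this event, each density under $\Omega'$ is at least $(1-1/N)^2$ times the corresponding density under $\Omega^{\theta,t}$. Hence $L(\Omega')\ge L(\Omega^{\theta,t})/16$, and
$$\iint L(\Omega^{\theta,t(\theta)})\,P_0(d\theta)\,\Pi(d\Omega)\le16c^{-1}N^C\int L\,d\Pi.$$
The posterior mean of the integral in the proposition is therefore at most $16c^{-1}N^C$. Markov's inequality gives the claim.

For the second move, use $\lambda\sim Q_0$, $U\sim\mathrm{Beta}(1,\eta)$ and $\Omega'=(\mu,U\delta_\lambda+(1-U)\nu,\Gamma)$. The event is now $U\in I(t/(1-\gamma+t))$ and $\Gamma\in I(\gamma/(1+t))$, and the rest is identical. ∎

### B Proof of Theorem 1

We may assume $S<\infty$. Put $\bar p_i=\max(p_i,p_i^*/4)$.

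**Step 1: an approximate gradient inequality.** Let $\Lambda=\log(N+V\,d\xi/dP_0)$ and $t=\sqrt{\Lambda/V}$. Set $t=1$ where $V=\infty$, which is a $\xi$-null set. Since $V\ge1$ and $\Lambda\ge1$, we have $1/t\le V$. Define
$$\ell(\theta)=\log\frac{L(\Omega^{\theta,t(\theta)})}{L(\Omega)},\qquad \hat V(\theta)=\sum_i\frac{f_i(O_i\mid\theta)^2}{p_i^*(O_i)^2}.$$
For $z\ge0$ we have $z-z^2/2\le\log(1+z)\le z$. Together with (1), $\bar p_i\ge p_i$ and $\bar p_i\ge p_i^*/4$, this gives
$$\sum_ic_i\Big\{\frac{f_i(O_i\mid\theta)}{\bar p_i(O_i)}-1\Big\}\le8t\hat V+\frac{\ell}{t}.\tag{3}$$
Also $\ell\le\log k+e^\ell/k$ for every $k>0$. Take $k=N^{C_1}e^\Lambda$. Then $\log k\le(C_1+1)\Lambda$ and $(tk)^{-1}d\xi/dP_0\le N^{-C_1}$. Outside the event in Proposition 1, it follows that
$$\int\frac\ell t\,d\xi\le(C_1+1)\int\sqrt{V\Lambda}\,d\xi+1.$$
Integrating (3) yields
$$\sum_ic_i\Big\{\frac{f_{i,\xi}(O_i)}{\bar p_i(O_i)}-\int f_{i,\xi}\Big\}\le8\int t\hat V\,d\xi+(C_1+1)\int\sqrt{V\Lambda}\,d\xi+1.$$
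The right side does not involve $\Omega$, and $\mathbb E^*\int t\hat V\,d\xi=\int\sqrt{V\Lambda}\,d\xi$.

If $\mathcal H$ is nonempty, the second move gives the same bound for $\sum_{i\in\mathcal H}\{g_{i,\zeta}(O_i)/\bar p_i(O_i)-\int g_{i,\zeta}\}$, with $W,\zeta,Q_0$ in place of $V,\xi,P_0$. Multiply that bound by $\gamma$, add, and apply Markov's inequality to the random terms on the right. With $\mathbb P^*$-probability at least $1-1/x$, the posterior gives probability at least $1-2/N$ to
$$\sum_ic_i\Big\{\frac{q_i(O_i)}{\bar p_i(O_i)}-\int q_i\Big\}\le CxS+2.\tag{4}$$

**Step 2: isolating $T$.** By (2), $q_i/\bar p_i=k_i+\varphi_i+v_i$, where
$$v_i=r_i+\frac{q_i}{p_i^*}\Big(\frac{p_i^*}{\bar p_i}-1\Big).$$
Let $T'=\sum_ic_i\{v_i(O_i)-\int v_ip_i\}$. The left side of (4) equals
$$T+T'-\sum_ic_i\int q_i\Big(1-\frac{p_i}{\bar p_i}\Big).$$
The last integrand vanishes unless $p_i<p_i^*/4$. On that set $q_i\le Mp_i^*\le4M(\sqrt{p_i^*}-\sqrt{p_i})^2$. Thus (4) implies
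$$T\le CxS+2+|T'|+4Md^2.\tag{5}$$

**Step 3: the remainder.** We have $|v_i|\le4M$. The map $z\mapsto1/\max(z^2,1/4)$ is 16-Lipschitz, so $|p_i^*/\bar p_i-1|\le16\,|\sqrt{p_i/p_i^*}-1|$. Since $p_i\le2p_i^*+2(\sqrt{p_i}-\sqrt{p_i^*})^2$, we obtain
$$\sum_i\int v_i^2p_i\le C(R^2+d^2).$$
Let $\mathcal A$ be the set of pairs $(\Omega,O)$ with $d^2\le K$ and $|T'|>C'(R\sqrt K+K)$. Under the model law $\mathbb P_\Omega$, the terms of $T'$ are independent and centered. For $C'$ large, Bernstein's inequality gives $\mathbb P_\Omega(\mathcal A)\le2e^{-2K}$ for every $\Omega$. By Fubini's theorem,
$$\mathbb E^*\Big[\Pi(\mathcal A\mid O)\,1\Big\{\int\frac L{L^*}\,d\Pi\ge e^{-K}\Big\}\Big]\le e^K\int\mathbb P_\Omega(\mathcal A)\,\Pi(d\Omega)\le2e^{-K}.$$
Combining this with (5) and the definition of $\epsilon(K)$ proves the theorem. ∎

### C Proof of Theorem 2

We may assume $\beta<2$. For $\beta\ge2$, the result follows from the case $\beta=7/4$ with a larger $B$. Throughout, $N$ is large and
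$$\sigma=N^{-1/(2\beta+1+\kappa)},\qquad K=\sigma^{-1-\kappa}(\log N)^5.$$
Note that $N\sigma^{2\beta}=\sigma^{-1-\kappa}$.

The conditions on $\omega$ give $e^{-C|z|}\le\omega(u+z)/\omega(u)\le e^{C|z|}$. If $\|F/\omega\|_\beta\le C$, then $F(u+z)$ differs from an affine function of $z$, equal to $F(u)$ at $z=0$, by at most $C\omega(u)e^{C|z|}|z|^\beta$. Consequently, for $0<s\le2$,
$$|\phi_s*F-F|\le Cs^{\beta/2}\omega,\qquad |(\phi_s*F)''|\le Cs^{\beta/2-1}\omega.\tag{6}$$

#### C.1 The density rate

The first lemma adapts standard arguments (Shen, Tokdar and Ghosal, 2013; Canale and De Blasi, 2017) to the three groups.

**Lemma 1.** *Uniformly under Assumption 1, $\epsilon(K)\to0$.*

*Proof.* We use two published facts.

- If $F$ is a probability measure on $[-a,a]$, $a\ge\sigma$ and $0<\varepsilon<1/2$, there is a probability measure $F'$ on $[-a,a]$ with at most $C(a/\sigma)\log(1/\varepsilon)$ atoms and $\|\phi_{\sigma^2}*(F-F')\|_\infty\le C\varepsilon/\sigma$ (Ghosal and van der Vaart, 2007b, Lemma 2).
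- For independent observations, use the distance whose square is the sum of the squared Hellinger distances. If a point is at distance $r$ from the truth, the truth can be tested against the ball of radius $r/18$ about that point with both errors at most $e^{-cr^2}$ (Ghosal and van der Vaart, 2007a, Lemma 2).

*Prior mass.* Choose $y_N=C\log N$ with $\int_{|y|>y_N}(1+y^2)\omega\le N^{-2}$. On $[-y_N,y_N]$ we have $\omega\ge N^{-C}$. Fix a large constant $A$. Truncate $f_a^*$ at a sufficiently large multiple of $\log N$ and apply the first fact. This approximates $\phi_{\sigma^2}*f_a^*$ uniformly within $N^{-A}$, using $O(\sigma^{-1}\log^2N)$ normal components of variance $\sigma^2$ with means $O(\log N)$.

The quantile coupling of the two discrete mixing measures has at most the sum of their numbers of atoms. Multiply its weights by $1-2N^{-A}$, and add the atom $(0,0,1)$ with weight $N^{-A}$. There are now $J=O(\sigma^{-1}\log^2N)$ target atoms.

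Require the first $J$ stick-breaking weights $w_l$ of $\mu$ to exceed their targets by between $0$ and $N^{-A}/(2J)$. Their joint density is at least $\alpha^J(1-\sum_{l\le J}w_l)^\alpha$, so this has probability at least $N^{-CJ}$. Require also that the first $J$ atoms be within $N^{-A'}$ of their targets, for a large $A'$. Each does so with probability at least $\exp(-C\sigma^{-\kappa})$.

On these events, $f_a\ge(1-1/N)\,\phi_{\sigma^2}*f_a^*$ on $[-y_N,y_N]$, and $f_a(y)\ge N^{-C}e^{-y^2}$ everywhere. By (6), $\mathrm{KL}(f_a^*\mid\phi_{\sigma^2}*f_a^*)\le C\sigma^{2\beta}$. Therefore
$$\Pi\{\mathrm{KL}(f_a^*\mid f_a)\le C\sigma^{2\beta},\ a=0,1\}\ge\exp(-C\sigma^{-1-\kappa}\log^2N).\tag{7}$$
Approximate $h^*$ through $\nu$ in the same way, and require $\gamma\le1/N$. Censoring cannot increase KL divergence. We obtain a set $\mathcal B$ with the same lower bound on its prior mass, on which $\mathrm{KL}(\mathbb P^*\mid\mathbb P_\Omega)\le C\sigma^{-1-\kappa}$.

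For any set $\mathcal B$ of positive prior mass and any $x>0$,
$$\mathbb P^*\Big(\int\frac L{L^*}\,d\Pi<\Pi(\mathcal B)e^{-x}\Big)\le\frac{1+\sup_{\mathcal B}\mathrm{KL}(\mathbb P^*\mid\mathbb P_\Omega)}{x}.\tag{8}$$
This follows from Jensen's and Markov's inequalities, since $\mathbb E^*\log_+(L^*/L)\le\mathrm{KL}+1$. With $K_0=\sigma^{-1-\kappa}\log^3N$, we conclude that $\int(L/L^*)\,d\Pi\ge e^{-K_0}$ with probability tending to one.

*Sieve.* Now let $J=\lceil K_0\rceil$. For both $\mu$ and $\nu$, require that the weights after the first $J$ sum to at most $N^{-2}$. Require also that the first $J$ atoms have means in $[-N,N]$ and variances in $[N^{-4/\kappa},e^{N^2}]$.

Minus the logarithm of the remaining weight of $\mu$ is $\mathrm{Gamma}(J,\alpha)$. The first requirement thus fails with probability at most $(2\alpha\log N)^J/J!$, and similarly for $\nu$. The second fails with probability at most $CJe^{-cN^2}$. The complement of the sieve has prior mass at most $e^{-2K_0}$.

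Grids of mesh $N^{-C}$ for the weights, means, log variances and $\gamma$ approximate every $p_i$ within $CN^{-2}$ in $L^1$. Hence the part of the sieve with $d^2>K$ is covered by $\exp(CK_0\log N)$ balls of radius 1 centered in that part. The maximum of the corresponding tests has both errors at most $e^{-cK}$, because $K=K_0\log^2N$. The lower bound $e^{-K_0}$ on the denominator now gives $\mathbb E^*\Pi(d^2>K\mid O)\to0$. ∎

#### C.2 Censoring

Use the dominating measure $G(y)\,dy$ for observed events and the law of $Y^c$ for censored observations. A function $q$ of the log event time then has the censored version $\mathsf Aq$, where
$$\mathsf Aq(y,1)=q(y),\qquad \mathsf Aq(y,0)=\int_y^\infty q.$$
If $Y$ has density $f^*$, then $\mathsf Aq/\mathsf Af^*=\mathbb E^*[(q/f^*)(Y)\mid O]$. Thus
$$\|\mathsf Aq/\mathsf Af^*\|_\infty\le\|q/f^*\|_\infty,\qquad \int(\mathsf Aq)^2/\mathsf Af^*\le\int q^2/f^*.\tag{9}$$
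From now on, fix the arm $a$ and write $f^*=f_a^*$.

**Lemma 2.** *There is a function $b$ with $\int bf^*=0$ and $|b|\le C$ that has $\beta$-Hölder norm at most $C$ on $(-\infty,\bar y]$ and is constant on $(\bar y,\infty)$. For the RMST it is continuous. The function $\varphi=\mathsf A(bf^*)/\mathsf Af^*$ satisfies $\int\varphi\,\mathsf Af=\psi(f)-\psi(f^*)$ for every density $f$.*

*Proof.* The function $\varphi$ is the classical Kaplan–Meier influence function, and we verify the properties directly. Let $\bar F(y)=\int_y^\infty f^*$ and $\bar w(y)=\int_y^\infty wf^*/\bar F(y)$. Then $\bar w'=-(w-\bar w)f^*/\bar F$ and $\bar w(-\infty)=\psi(f^*)$. Also $\bar w=w$ on $(\bar y,\infty)$. Define
$$H(y)=\int_{-\infty}^{y\wedge\bar y}\frac{\bar w'}{G},\qquad b=H+\frac{w-\bar w}{G}\,1_{(-\infty,\bar y]}.$$
The bounds on $b$ follow from Assumption 1 and $\bar F(\bar y)\ge c$. For the RMST, $w(\bar y)=\bar w(\bar y)$, which gives continuity.

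Differentiation gives $(H\bar F)'=-bf^*$. Hence $\int bf^*=0$, $\varphi(y,1)=b(y)$ and $\varphi(y,0)=H(y)$. Finally,
$$\mathbb E[\varphi(O)\mid Y=y]=G(y)\{b(y)-H(y)\}+\int_{-\infty}^yGH'=w(y)-\psi(f^*).$$
Integrating against $f$ completes the proof. ∎

#### C.3 Positive mixtures of normal densities

Set $p=1/2$ for the RMST and $p=1/\log N$ for milestone survival. Fix $s_*\in[N^{-2},\sigma^2]$.

**Lemma 3.** *There is a constant $\iota\in(0,1)$ such that the following holds with $s_0=\iota p$. Let*
$$q=q^\circ+\varepsilon bf^*,\qquad q^\circ\in\{f_0^*,\ f_1^*,\ 2B^2h^*-f_0^*\},\qquad|\varepsilon|\le\iota p.$$
*There is a function $x_q\ge0$ on $\mathbb R\times[s_*,s_0]$ such that $\tilde q(y)=\iint\phi_s(y-u)x_q(u,s)\,du\,ds$ and $m_q(s)=\int x_q(u,s)\,du$ satisfy:*

1. *$|\tilde q-q|\le C\omega$ and $\int(\tilde q-q)^2/\omega\le C\{s_*^\beta+s_*^{2p}(s_*/p)^{1/2}\}$.*
2. *The function $m_q$ depends on $q$ only through $\int q$, and*
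$$c\le m_q(s)\le\bar m(s):=C\big\{s^{\beta/2-1}+p^{-1/2}s^{p-1/2}+s_0^{-1}1(s\ge s_0/2)\big\}.$$
3. *$x_q(u,s)\le C/s$ and $\int(1+|u|)\,\omega(u)^{-1/2}x_q(u,s)\,du\le Cm_q(s)$.*

*Proof.* For small $\iota$ we have $c\omega\le q\le C\omega$. Put $z=(u-\bar y)\sqrt{p/s}$. We first show that, for $N^{-2}\le s\le1$,
$$|(\phi_s*q)''(u)|\le C_0\{s^{\beta/2-1}\omega(u)+\iota p\,s^{p-1}e^{-z^2/2}\},\tag{10}$$
$$|(\phi_{2s}*q-q)(u)|\le C_0\{s^{\beta/2}\omega(u)+s^pe^{-z^2/4}\},\tag{11}$$
where $C_0$ does not depend on $\iota$.

Given $u$, extend the piece of $b$ on the same side of $\bar y$ as $u$ to a function $b_u$ with $\|b_u\|_\beta\le C$. Then (6) applies to $q^\circ+\varepsilon b_uf^*$. For the RMST with $\beta<1$, we can take $b_u=b$, and nothing remains. In the other cases,
$$|b(y)-b_u(y)|\le C|y-u|^j\,1\{|y-u|\ge|u-\bar y|\},$$
with $j=1$ for the RMST and $j=0$ for milestone survival. The integrals of this bound against $|\phi_s''(y-u)|$ and $\phi_{2s}(y-u)$ are at most
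$$Cs^{j/2-1}e^{-(u-\bar y)^2/(4s)}\quad\text{and}\quad Cs^{j/2}e^{-(u-\bar y)^2/(8s)}.$$
Since $p\le1/2$ and $s^{j/2}\le e^2s^p$, the bounds (10) and (11) follow.

Next we construct a positive term that dominates (10). With $C_2=4C_0/\beta$, let
$$e_s(u)=C_2\{s^{\beta/2}\omega(u)+\iota s^pe^{-z^2/2}\}.$$
Direct differentiation gives
$$J_s:=\partial_se_s+\tfrac12e_s''=\frac{C_2}2\Big[s^{\beta/2-1}(\beta\omega+s\omega'')+\iota s^{p-1}\{p+(1+p)z^2\}e^{-z^2/2}\Big].$$
Choose $\iota$ so small that $s|\omega''|\le\beta\omega/2$ for $s\le s_0$. Then (10) gives $|(\phi_s*q)''|\le J_s$ on $[s_*,s_0]$. For such $s$ we have $|z|\ge|u-\bar y|$, and so $e^{-z^2/4}\le C\omega(u)$. In particular $e_{s_0}\le C(\iota^{\beta/2}+\iota)\omega$. Reducing $\iota$ once more gives $e_{s_0}\le\frac12\phi_{s_0}*q$.

Define
$$x_q(\cdot,s)=J_s-(\phi_s*q)''+\frac2{s_0}\,1(s\ge s_0/2)\ \phi_{s_0-s}*(\phi_{s_0}*q-e_{s_0}).$$
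This function is nonnegative. Let $F_s=\phi_{2s}*q-\phi_s*e_s$. By the heat equation,
$$-\partial_sF_s=\phi_s*\{J_s-(\phi_s*q)''\}.$$
The first two terms of $x_q$ therefore contribute $F_{s_*}-F_{s_0}$ to $\tilde q$. The third contributes $F_{s_0}$. Hence $\tilde q=F_{s_*}$.

The function $\phi_s*e_s$ obeys the bound in (11), up to a constant. Thus $|\tilde q-q|\le C\{s_*^{\beta/2}\omega+s_*^pe^{-z^2/4}\}$, with $z$ evaluated at $s_*$. This proves part 1.

Because $\int(\phi_s*q)''=0$,
$$m_q(s)=\int J_s+\frac2{s_0}\,1(s\ge s_0/2)\Big(\int q-\int e_{s_0}\Big),$$
which proves part 2.

For part 3, the first two terms of $x_q$ sum to at most $2J_s\le C/s$. The third, when present, lies between $c\omega/s_0$ and $C\omega/s_0$. The weight $(1+|u|)\omega(u)^{-1/2}$ is integrable against $\omega$ and is at most $Ce^{C|z|}$. Inserting it therefore multiplies the integrals of $J_s$ and of the third term by at most a constant. ∎

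#### C.4 Completion of the proof

Take $\varepsilon=\pm\iota p$, and define
$$q^{(a)}=f_a^*(1+\varepsilon b),\qquad q^{(1-a)}=f_{1-a}^*,\qquad q^{(2)}=2B^2h^*-q^{(0)}.$$
Lemma 3 applies to all three functions. The first two integrate to one, so they have the same mass function $m$. Let
$$\xi(du_0,du_1,ds)=\frac{x_{q^{(0)}}(u_0,s)\,x_{q^{(1)}}(u_1,s)}{m(s)}\,du_0\,du_1\,ds,\qquad \zeta(du,ds)=x_{q^{(2)}}(u,s)\,du\,ds.$$
In the two current arms, $q_i$ is $\mathsf A\tilde q^{(0)}$ or $\mathsf A\tilde q^{(1)}$. In the historical group it is $\mathsf A(\tilde q^{(0)}+\tilde q^{(2)})$. Here each group has its own operator $\mathsf A$.

Since $q^{(0)}+q^{(2)}=2B^2h^*$, inequality (9) and part 1 of Lemma 3 give (2) with a constant $M$. We have $\varphi_i=\varepsilon\varphi$ in arm $a$ and $\varphi_i=0$ elsewhere, and
$$R^2\le CN\{s_*^\beta+s_*^{2p}(s_*/p)^{1/2}\}.$$

By (9), $V\le CNs^{-1/2}\{\omega(u_0)^{-1}+\omega(u_1)^{-1}\}$ on the support of $\xi$. There the Lebesgue density of $\xi$ is at most $C/s^2$, and that of $P_0$ is at least $\exp\{-C(1+u_0^2+u_1^2+s^{-\kappa/2})\}$. The first integrand in $S$ is consequently at most
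$$C\sqrt{N\log N}\ s^{-(1+\kappa)/4}\prod_{l=0}^1(1+|u_l|)\,\omega(u_l)^{-1/2}.$$
The second has the same bound with one factor in the product. Parts 2 and 3 of Lemma 3 give
$$S\le C\sqrt{N\log N}\int_{s_*}^{s_0}s^{-(1+\kappa)/4}\,\bar m(s)\,ds.$$

There are three cases.

- *RMST with $\beta>(1+\kappa)/2$.* Take $s_*=N^{-2}$. The integral is bounded, so $S\le C\sqrt{N\log N}$. Also $R\le C$.
- *RMST with $\beta\le(1+\kappa)/2$.* Take $s_*=\sigma^2$. The integral is at most $C\sigma^{\beta-(1+\kappa)/2}\log N$, so $S\le CK$. Since $2\beta\le3$, we have $R^2\le CN(\sigma^{2\beta}+\sigma^3)\le CK$.
- *Milestone survival.* Take $s_*=N^{-2}$. Because $\kappa\le1$ and $\beta>(1+\kappa)/2$, the integral is at most $C(\log N)^{3/2}$. Hence $S\le C\sqrt N\log^2N$, and $R^2\le CK=o(\sqrt N)$.

In every case $S+R\sqrt K+K\le Cp\varrho_N$. By Lemma 2,
$$T=\varepsilon\Big[\sum_{i\text{ in arm }a}\varphi(O_i)-n^{(a)}\{\psi(f_a)-\psi(f_a^*)\}\Big].$$
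Under $\mathbb P^*$, the sum has mean zero and variance at most $CN$. Apply Theorem 1 with both signs of $\varepsilon$ and with $x=\sqrt{M_N}$. Lemma 1 and Chebyshev's inequality complete the proof. All constants are uniform over the supremum in the theorem. ∎

### D Proof of Theorem 3

Put $\rho=1/(2\beta+1)$ and $x_j=2^{j\rho}$. Call a density $f^\circ$ a *base* if $\|f^\circ/\omega-1\|_\beta\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. For a finite sample $Z$, define
$$m(Z)=\int\prod_{y\in Z}f(y)\,\Pi_1(df),\qquad D(Z)=\log\frac{\prod_{y\in Z}f^\circ(y)}{m(Z)}.$$
Let $\mathbb P_\lambda$ be the law of a Poisson process with intensity function $\lambda$. Under all the laws used below, $0<m(Z)<\infty$ almost surely.

**Step 1: some base is costly to fit.** We claim that there is $c_3>0$, independent of the prior, such that for every large $j$ some base satisfies
$$\mathbb E_{2^jf^\circ}\,e^{-D/2}\le e^{-4c_3x_j}.\tag{12}$$
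Let $J=\lceil x_j\rceil$. Fix a nonzero smooth function $\chi$ supported in $(0,1)$ with $\int\chi=0$. For $e\in\{-1,1\}^J$, put
$$f_e(y)=\omega(y)+cJ^{-\beta}\sum_{l=1}^Je_l\,\chi(Jy-l+1).$$
For small $c$, each $f_e$ is a base. The affinity between the Poisson laws with intensities $2^jf_e$ and $2^jf_{e'}$ is
$$\exp\Big\{-2^{j-1}\int(\sqrt{f_e}-\sqrt{f_{e'}})^2\Big\}\le\exp(-c'\,\#\{l:e_l\ne e'_l\}).$$
For $f^\circ=f_e$, the left side of (12) is the affinity between $\mathbb P_{2^jf_e}$ and the probability measure $\int\mathbb P_{2^jf}\,\Pi_1(df)$. By the Cauchy–Schwarz inequality, its average over $e$ is at most the square root of the average pairwise affinity. That square root is at most $\{(1+e^{-c'})/2\}^{J/2}$, which proves (12).

**Step 2: a family closed under splitting.** Let $b=\tanh$ and $\delta_j=c_02^{-j\beta\rho}$, where $c_0\in(0,1)$. For a base $f^\circ$, define
$$\mathcal L_j=\Big\{2^jf^\circ\prod_{i=j+1}^{j'}(1+e_i\delta_ib):\ j'\ge j,\ e_i=\pm1\Big\}.$$
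Each $\lambda\in\mathcal L_j$ is the sum of the two intensities $\lambda_\pm=\lambda(1\pm\delta_jb)/2$, and both belong to $\mathcal L_{j-1}$. Thus $Z\sim\mathbb P_\lambda$ is the union of independent samples $Z_\pm\sim\mathbb P_{\lambda_\pm}$.

The $\delta_i$ decrease geometrically, so $\|\lambda/(2^jf^\circ)-1\|_\beta\le C\delta_j$. For small $\varepsilon_0$ and large $j$, every normalized member of $\mathcal L_j$ lies in $\mathcal F_\beta$.

The second moment of $d\mathbb P_\lambda/d\mathbb P_{2^jf^\circ}$ under $\mathbb P_{2^jf^\circ}$ is
$$\exp\int\frac{(\lambda-2^jf^\circ)^2}{2^jf^\circ}\le\exp(Cc_0^2x_j).$$
Choose $c_0$ so that $Cc_0^2\le c_3$. Then every event $\mathcal A$ satisfies
$$\mathbb P_\lambda(\mathcal A)\le\{e^{c_3x_j}\,\mathbb P_{2^jf^\circ}(\mathcal A)\}^{1/2}.$$
Since $\mathbb E_{2^jf^\circ}e^{-D}\le1$, Markov's inequality gives, for every base and every $j$,
$$\sup_{\lambda\in\mathcal L_j}\mathbb P_\lambda(D\le-2c_3x_j)\le e^{-c_3x_j/2}.\tag{13}$$
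For a base and a level satisfying (12), it also gives
$$\sup_{\lambda\in\mathcal L_j}\mathbb P_\lambda(D\le4c_3x_j)\le e^{-c_3x_j/2}.\tag{14}$$

**Step 3: accuracy prevents pooling.** Both $w$ and $b$ are nondecreasing. For $f\in\mathcal F_\beta$,
$$\operatorname{Cov}_f(w,b)=\tfrac12\iint\{w(y)-w(y')\}\{b(y)-b(y')\}f(y)f(y')\,dy\,dy'\ge c_1,$$
where $c_1=B^{-2}\operatorname{Cov}_\omega(w,b)>0$. Let $f$ and $f_\pm$ be the normalizations of $\lambda$ and $\lambda_\pm$. Then
$$\psi(f_+)-\psi(f_-)=\frac{2\delta_j\operatorname{Cov}_f(w,b)}{1-\delta_j^2(\int bf)^2}\ge2c_1\delta_j.$$

Set $c=c_0c_1/2$, and suppose that the limit superior in the theorem is zero. Given their sizes, $Z_+$ and $Z_-$ are independent samples from $f_+$ and $f_-$. With probability tending to one uniformly, both sizes are at least $2^{j-2}$ and their ratio lies in $[1/2,2]$. For any such size $n$, we have $cn^{-\beta\rho}\le c_1\delta_j$.

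Analyze the pair twice, taking first $Z_+$ and then $Z_-$ as the current study. If $m(Z)>m(Z_+)m(Z_-)$, both analyses give weight at least $\pi_1$ to the same pooled posterior $\Pi_1(\cdot\mid Z)$. Every value of $\psi$ is at distance at least $c_1\delta_j$ from one of $\psi(f_+)$ and $\psi(f_-)$. The two posterior probabilities of an error that large therefore sum to at least $\pi_1$. By our supposition, the expectation of this sum tends to zero. Hence
$$\mathbb P_\lambda\{D(Z)<D(Z_+)+D(Z_-)\}\to0\qquad(j\to\infty),\tag{15}$$
uniformly over bases and over $\lambda\in\mathcal L_j$.

**Step 4: the cost grows too fast.** Take $A$ from Assumption 4. Choose $\rho'$ with $\max\{\rho,A/(A+2)\}<\rho'<1$, and an integer $k\ge5$ with $k-2\ge k\rho'$.

Choose $j_0$ so large that, for all $j\ge j_0$, the bounds in (13) and (14) and the probability in (15) are at most $2^{-k}/10$. Fix a base satisfying (12) at level $j_0$.

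Suppose that, for some $j\ge j_0$ and $y\ge4c_3x_j$,
$$\inf_{\lambda\in\mathcal L_j}\mathbb P_\lambda(D\ge y)\ge3/4.\tag{16}$$
By (14), this holds for $j=j_0$ and $y=4c_3x_{j_0}$.

Split a sample with intensity in $\mathcal L_{j+k}$ through $k$ generations. This gives $2^k$ independent samples with intensities in $\mathcal L_j$. Consider three events.

- At every split, $D(Z)\ge D(Z_+)+D(Z_-)$. By (15), this fails with probability at most $1/10$.
- Every final sample has $D\ge-y/2$. By (13), this fails with probability at most $1/10$.
- At least half of the final samples have $D\ge y$. By (16) and Hoeffding's inequality, this fails with probability at most $e^{-2^k/8}\le e^{-4}$.

All three hold with probability at least $3/4$. When they do, the original sample has
$$D\ge2^{k-1}y-2^{k-1}y/2=2^{k-2}y\ge2^{k\rho'}y.$$
Thus (16) holds with $j+k$ and $2^{k\rho'}y$ in place of $j$ and $y$, and $2^{k\rho'}y\ge4c_3x_{j+k}$. By induction, there is $c''>0$ such that
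$$\mathbb P_{2^jf^\circ}(D\ge c''2^{j\rho'})\ge3/4\qquad\text{for }j=j_0,\ j_0+k,\ j_0+2k,\dots.$$

On the other hand, $\mathrm{KL}(\mathbb P_{2^jf^\circ}\mid\mathbb P_{2^jf})=2^j\,\mathrm{KL}(f^\circ\mid f)$. Apply (8) to these Poisson laws, using Assumption 4 with $\varepsilon=2^{-j/(A+2)}$. It shows that $D=O_P(2^{jA/(A+2)})$ under $\mathbb P_{2^jf^\circ}$. Since $\rho'>A/(A+2)$, this is a contradiction. ∎
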